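# Coherent Quantum LQG Controller Design: Stabilization and a Convergent Descent Algorithm for Regular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the coherent quantum linear quadratic Gaussian (CQLQG) problem of minimizing a mean square cost over stabilizing physically realizable controllers. The gradient descent of Sichani, Vladimirov and Petersen is known to have a linear rate if a stabilizing controller is available, the iterates converge, and their limit is a nondegenerate local minimum. We first solve the quantum stabilization problem for the standard feedthrough matrices. A stabilizing coherent controller with the order of the plant, and with any admissible number of noise channels, exists if and only if the plant is stabilizable and detectable. We then modify the descent by letting the commutation matrix and the order of the controller vary. Under the usual regularity assumptions of $\mathscr H_2$ control, the whole sequence of iterates converges, at least at a polynomial rate, to a stabilizing stationary controller. If random trial points are added, the limit is almost surely a global minimum. The asymptotic rate is quadratic whenever the limit is a Morse–Bott minimum. The limit may have lower order or a singular commutation matrix. An example shows that the latter cannot be avoided and that the original descent can fail from an open set of initial points.

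## 1 Introduction

In coherent quantum feedback, a quantum plant is regulated by another quantum system, and no measurements are made. For open quantum harmonic oscillators, both systems obey linear quantum stochastic differential equations (QSDEs). Since the canonical commutation relations (CCRs) have to be preserved, the coefficients satisfy quadratic physical realizability (PR) conditions [8]. The CQLQG problem [12] asks for a stabilizing PR controller with the least steady-state quadratic cost.

Optimality conditions and a Newton-like scheme for this problem were given in [18]. Sichani, Vladimirov and Petersen [16] developed a gradient descent and proved that its stabilizing limit points are stationary. Their main result [16, Theorem 7] is a linear convergence rate. It presupposes a stabilizing initial controller and convergence of the iterates to a local minimum. It also assumes that the null space of the Hessian is tangent to the symplectic orbit, and that growth and gradient inequalities hold [16, Eqs. (93), (94)].

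Existence of a stabilizing coherent controller is stated as an open problem in [15,16]. Any classical controller can be made PR by adding enough noise channels [8], whereas, for the least number of channels, the criteria of [17,21] only test a given transfer function. Later work on the CQLQG problem includes a homotopy method [19] and optimality conditions for controllers of Luenberger type [20]. To our knowledge, neither the stabilization problem nor convergence of the iterates to a stabilizing limit has been settled. For classical LQG control, local convergence on the quotient manifold is studied in [10], and full-order local minima are global [22], but these results do not involve the PR constraints.

The present paper obtains the following results for a plant of order $n$ with standard feedthrough matrices.

- A stabilizing fully quantum controller of order $n$ exists if and only if the plant is stabilizable and detectable. This holds even for the least number of controller noises, and the proof is constructive (Theorem 4).
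- Under the regularity assumptions of $\mathscr H_2$ control, the infimum of the cost is attained by a PR controller of order at most $n$ whose CCR matrix may be singular (Theorem 6).
- Under the same assumptions, a modified descent converges to a stationary controller in this class from every controllable stabilizing PR starting point (Theorem 10). With random trial points, the limit is almost surely globally optimal. The rate is always at least polynomial. It is quadratic under a condition weaker than [16, Eq. (93)], and [16, Eq. (94)] is not needed.

Enlarging the class of controllers does not change the optimal cost, because the cost of each member is approached by fully quantum controllers of order $n$ (Lemma 2). Some enlargement is necessary, since the convergence hypothesis of [16] can fail for a regular problem (Example 11). All rates are asymptotic, and we do not bound the duration of the initial transient.

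Several ideas are borrowed. Weak compactness at bounded McMillan degree, and descent with changes of degree, come from rational approximation [2,3]. The use of the Łojasiewicz inequality follows [1]. Fast convergence of regularized Newton steps to nonisolated minima is known in optimization [11,13]. Freedom in the choice of the CCR matrix appears in [8,12,20].

The plan of the paper is as follows. Sections 2–5 give the notation and formulate the problem. Sections 6 and 7 treat stabilization and existence of optimal controllers. Sections 8 and 9 provide the operations used by the algorithm of Section 10, whose convergence is proved in Section 11. Section 12 contains the example, and Section 13 concludes. Two computations are placed in Appendices A and B.

## 2 Notation

Matrices are real unless stated otherwise. The spaces of symmetric and antisymmetric matrices of order $r$ are $\mathbb S_r$ and $\mathbb A_r$. Tuples of matrices carry the Frobenius inner product. We write $J:=I_{r/2}\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, with the even order $r$ determined by the context, so that $J^{\rm T}=J^{-1}=-J$.

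A square matrix $\Phi$ is *nonresonant* if $\lambda+\mu\ne0$ for all its eigenvalues $\lambda,\mu$, distinct or not. In that case, both $\Phi$ and the map $X\mapsto\Phi X+X\Phi^{\rm T}$ are invertible. The Moore–Penrose inverse is $(\cdot)^+$, and $|H|:=\sqrt{H^2}$ for a self-adjoint operator $H$. The Hardy space of the right half-plane is $\mathscr H_2$, and $\mathscr{RH}_2$ consists of its real rational elements.

## 3 Quantum Plant and Controller

As in [16], the plant and the controller are governed by the QSDEs

$$
\begin{aligned}
{\rm d}x&=Ax\,{\rm d}t+B\,{\rm d}w+E\,{\rm d}\eta, & {\rm d}y&=Cx\,{\rm d}t+D\,{\rm d}w,\\
{\rm d}\xi&=a\xi\,{\rm d}t+b\,{\rm d}\omega+e\,{\rm d}y, & {\rm d}\eta&=c\xi\,{\rm d}t+d\,{\rm d}\omega .
\end{aligned}\tag{1}
$$

Here $w,\omega$ are independent quantum Wiener processes in the vacuum state. The vectors $x,w,\omega,y,\eta$ have fixed positive even dimensions $n,m_1,m_2,p_1,p_2$, with $p_1\leqslant m_1$ and $p_2\leqslant m_2$. The feedthrough matrices have the standard form $D=[I_{p_1}\ 0]$ and $d=[I_{p_2}\ 0]$. The dimension $\nu\geqslant0$ of $\xi$ is the *order* of the controller.

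The performance variable is $Fx+Gc\xi$, where $F,G$ are given weights. The closed-loop matrices are therefore

$$
\mathscr A:=\begin{bmatrix}A&Ec\\ eC&a\end{bmatrix},\qquad
\mathscr B:=\begin{bmatrix}B&Ed\\ eD&b\end{bmatrix},\qquad
\mathscr C:=\begin{bmatrix}F&Gc\end{bmatrix}.
$$

The controller is *stabilizing* if $\mathscr A$ is Hurwitz. We put

$$
\beta:=[b\ \ e],\qquad \widehat d:=[d\ \ 0],\qquad \mathscr K(s):=c(sI-a)^{-1}\beta .
$$

Controllability and minimality of a controller refer to the triple $(a,\beta,c)$.

## 4 Physical Realizability with a Variable CCR Matrix

The plant is PR, with a nonsingular CCR matrix $\Theta_1\in\mathbb A_n$, if

$$
A\Theta_1+\Theta_1A^{\rm T}+BJB^{\rm T}+EJE^{\rm T}=0,\qquad \Theta_1C^{\rm T}+BJD^{\rm T}=0.\tag{2}
$$

The PR conditions for a controller with $[\xi,\xi^{\rm T}]=2i\Theta$ are

$$
a\Theta+\Theta a^{\rm T}+\beta J\beta^{\rm T}=0,\qquad c\Theta+\widehat dJ\beta^{\rm T}=0;\tag{3}
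$$

see [16, Section 5]. We allow any $\Theta\in\mathbb A_\nu$. The controller is *fully quantum* if $\det\Theta\neq0$. Otherwise, some combinations of its variables commute with all of them and are regarded as classical [8].

The second equation in (3) means that

$$
\beta=[\Theta c^{\rm T}J\ \ \ h],\qquad h\in\mathbb R^{\nu\times q},\qquad q:=m_2-p_2+p_1 .
$$

We therefore describe a controller by a quadruple

$$
u=(a,h,c,\Theta)\in\mathbb L_\nu:=\mathbb R^{\nu\times\nu}\times\mathbb R^{\nu\times q}\times\mathbb R^{p_2\times\nu}\times\mathbb A_\nu .
$$

The remaining PR condition is

$$
\Delta(u):=a\Theta+\Theta a^{\rm T}-\Theta M\Theta+hJh^{\rm T}=0,\qquad M:=c^{\rm T}Jc.\tag{4}
$$

It is preserved by the similarity transformations $u\mapsto(SaS^{-1},Sh,cS^{-1},S\Theta S^{\rm T})$. We will need a nonsquare variant of the frequency domain criterion of [14].

**Lemma 1** *The equations (3) imply the identity*

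$$
(\widehat d+\mathscr K(s))J(\widehat d+\mathscr K(-s))^{\rm T}=J.\tag{5}
$$

*If $(c,a)$ is observable, then the map $X\mapsto(aX+Xa^{\rm T},cX)$ is injective, and (5) implies (3) for a unique $\Theta\in\mathbb A_\nu$.* □

**PROOF.** For the first assertion, substitute $\beta J\beta^{\rm T}=(sI-a)\Theta+\Theta(-sI-a^{\rm T})$ and $\widehat dJ\beta^{\rm T}=-c\Theta$ into (5). If $aX+Xa^{\rm T}=0$ and $cX=0$, then $ca^lX=0$ for all $l$, which gives injectivity.

The difference of the two sides of (5) has the realization

$$
\mathbf A=\begin{bmatrix}a&-\beta J\beta^{\rm T}\\0&-a^{\rm T}\end{bmatrix},\qquad
\mathbf B=\begin{bmatrix}\beta J\widehat d^{\rm T}\\c^{\rm T}\end{bmatrix},\qquad
\mathbf C=\begin{bmatrix}c&-\widehat dJ\beta^{\rm T}\end{bmatrix}.
$$

If (5) holds, its reachable subspace $\mathscr R$ lies in $\ker\mathbf C$. By observability of $(c,a)$, the projection of $\mathscr R$ to the second block is onto. It is also injective, since $\{z:(z,0)\in\mathscr R\}$ is an $a$-invariant subspace of $\ker c$. Hence $\mathscr R=\{(-\Theta z,z):z\in\mathbb R^\nu\}$ for some matrix $\Theta$.

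The inclusions $\mathbf A\mathscr R\subset\mathscr R\subset\ker\mathbf C$ give (3). The inclusion ${\rm im}\,\mathbf B\subset\mathscr R$ gives $c\Theta^{\rm T}=\widehat dJ\beta^{\rm T}$. Thus the injective map above annihilates $\Theta+\Theta^{\rm T}$, and $\Theta\in\mathbb A_\nu$. ■

## 5 The Coherent Quantum LQG Control Problem

For any stabilizing $u\in\mathbb L_\nu$, the LQG cost is

$$
\mathscr E(u):=\tfrac12{\rm Tr}(\mathscr CP\mathscr C^{\rm T}),\qquad \mathscr AP+P\mathscr A^{\rm T}+\mathscr B\mathscr B^{\rm T}=0.\tag{6}
$$

It is nonnegative, rational and similarity invariant. Let $\mathbb V_\nu$ be the set of stabilizing solutions of (4). The problem of [16] is to find

$$
\mathscr E_{\min}:=\inf_{\mathbb U_0}\mathscr E,\qquad \mathbb U_0:=\{u\in\mathbb V_n:\ \Theta=J\}.
$$

The set $\mathbb U_0$ is identified with an open set of triples $(R,b,e)$, where $R\in\mathbb S_n$, through

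$$
a=2JR+\tfrac12\beta J\beta^{\rm T}J,\qquad c=dJb^{\rm T}J.\tag{7}
$$

Every fully quantum element of $\mathbb V_n$ is similar to an element of $\mathbb U_0$. We call the problem *regular* if the following standard assumptions of $\mathscr H_2$ control hold.

**(A)** $(A,E)$ is stabilizable and $(C,A)$ is detectable.

**(B)** $G$ has full column rank and, for all $\lambda\in\mathbb R$, the matrices $\begin{bmatrix}A-i\lambda I&E\\F&G\end{bmatrix}$ and $\begin{bmatrix}A-i\lambda I&B\\C&D\end{bmatrix}$ have full column rank and full row rank, respectively.

The next lemma requires neither assumption.

**Lemma 2** *For any $u\in\mathbb V_\nu$ with $\nu\leqslant n$, there are controllers in $\mathbb U_0$ whose cost is arbitrarily close to $\mathscr E(u)$.* □

**PROOF.** Replace $a$ by ${\rm diag}(a,-I_{n-\nu})$ and pad $h,c,\Theta$ with zeros. This gives an element of $\mathbb V_n$ with the same cost. It suffices to approximate it by fully quantum solutions of (4).

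After a similarity, $\Theta={\rm diag}(\Theta',0)$, where $\Theta'$ is nonsingular and the zero block has even order $l$. We may assume that $l>0$. In this partition, $\Delta_{22}=h_2Jh_2^{\rm T}=0$, and $a_{22}$ does not enter $\Delta$. If $h_2=0$, replace it by a small matrix of rank one. Then perturb $a_{22}$ slightly so that $(a_{22},h_2)$ is controllable. The blocks $\Delta_{11},\Delta_{22}$ remain zero, and $\Delta_{21}$ is as small as desired.

Choose $\varphi$ and $S$ such that

$$
a_{22}+h_2\varphi=S\,{\rm diag}(1,-1,\ldots,l/2,-l/2)\,S^{-1}.
$$

The nonsingular matrix $\Theta'':=SJS^{\rm T}$ satisfies $(a_{22}+h_2\varphi)\Theta''+\Theta''(a_{22}+h_2\varphi)^{\rm T}=0$. For small $\tau>0$, make the replacements

$$
\Theta\mapsto{\rm diag}(\Theta',\tau\Theta''),\qquad h_2\mapsto h_2-\tau\Theta''\varphi^{\rm T}J .
$$

The term of order $\tau$ in $\Delta_{22}$ vanishes by the choice of $\Theta''$, so $\Delta_{22}=O(\tau^2)$. The block $\Delta_{11}$ stays zero, and $\Delta_{21}$ changes by $O(\tau)$.

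Finally, subtract $\Delta_{21}\Theta'^{-1}$ from $a_{21}$ and $\frac12\Delta_{22}(\tau\Theta'')^{-1}$ from $a_{22}$. These corrections are arbitrarily small and restore $\Delta=0$ exactly. ■

## 6 The Quantum Stabilization Problem

The controller constructed below has two parts. A slow part is driven by a single quadrature of $y$, and a fast part implements a static gain. The fast part is supplied by the following lemma, which is proved in Appendix A.

**Lemma 3** *Let $M,N\in\mathbb A_m$, with $I+NM$ nonresonant. Then there exist a Hurwitz matrix $a_0$ and $X_0\in\mathbb A_m$ such that $\Phi_0:=a_0-X_0M$ is nonresonant and*

$$
a_0X_0+X_0a_0^{\rm T}-X_0MX_0+a_0Na_0^{\rm T}=0.\tag{8}
$$

□

**Theorem 4** *For every even $m_2\geqslant p_2$, the set $\mathbb U_0$ is nonempty if and only if (A) holds.* □

**PROOF.** Uncontrollable and unobservable eigenvalues of $(A,E,C)$ are eigenvalues of $\mathscr A$, which proves necessity.

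For sufficiency, Lemma 2 reduces the task to finding an element of $\mathbb V_\nu$ with $\nu\leqslant n$. By (A) and the Kalman decomposition, we may replace $(A,E,C)$ with its minimal part, of order $\nu\leqslant n$. The conditions (2) will not be used. If $\nu=0$, the controller of order zero is stabilizing. Otherwise, let $m:={\rm rank}\,E$, and choose $c_0\in\mathbb R^{p_2\times m}$ so that $E_0:=Ec_0$ has the same range as $E$.

*Step 1: a classical compensator.* A minimal system can be made cyclic by static output feedback, and is then observable from a single combination of its outputs [5]. Thus there are a matrix $K_1$ and a vector $v$ such that $(A+E_0K_1C,E_0,v^{\rm T}C)$ is minimal.

The transpose of this system has $m$ independent outputs. State feedback with a reduced-order observer therefore stabilizes it by a proper compensator of order $\nu-m$. Transposing back, and absorbing the feedthrough into the static gain, we obtain matrices $K,\alpha,\gamma$ and a vector $\varrho\in\mathbb R^{\nu-m}$ for which

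$$
\mathscr A_0:=\begin{bmatrix}A+E_0KC&E_0\gamma\\ \varrho v^{\rm T}C&\alpha\end{bmatrix}
$$

is Hurwitz.

Put $M:=c_0^{\rm T}Jc_0$ and $N:=KJK^{\rm T}$. Multiplying $K$ by a scalar close to $1$, we make $I+NM$ nonresonant. Take $a_0,X_0,\Phi_0$ from Lemma 3, and define

$$
\theta_0:=\Phi_0^{-1}a_0KJv\varrho^{\rm T},\qquad \alpha':=\alpha+\theta_0^{\rm T}M\Phi_0^{-1}a_0\gamma .
$$

Adding a small multiple of $I$ to $\alpha$, we make $\alpha'$ nonresonant. Both adjustments keep $\mathscr A_0$ Hurwitz.

*Step 2: physical realizability.* For $\tau>0$, consider the controller of order $\nu$ with $h=[0\ \ e]$ and

$$
a=\begin{bmatrix}a_0/\tau&-a_0\gamma/\tau\\0&\alpha\end{bmatrix},\quad
e=\begin{bmatrix}-a_0K/\tau\\ \varrho v^{\rm T}\end{bmatrix},\quad
c=\begin{bmatrix}c_0&0\end{bmatrix},\quad
\Theta=\begin{bmatrix}X/\tau&\theta\\-\theta^{\rm T}&Y\end{bmatrix}.
$$

Since $v^{\rm T}Jv=0$, condition (4) is equivalent to

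$$
\begin{aligned}
a_0X+Xa_0^{\rm T}-XMX+a_0Na_0^{\rm T}+\tau(a_0\gamma\theta^{\rm T}-\theta\gamma^{\rm T}a_0^{\rm T})&=0,\\
(a_0-XM)\theta-a_0\gamma Y-a_0KJv\varrho^{\rm T}+\tau\theta\alpha^{\rm T}&=0,\\
\alpha Y+Y\alpha^{\rm T}+\theta^{\rm T}M\theta&=0 .
\end{aligned}\tag{9}
$$

This is a square system for $(X,\theta,Y)\in\mathbb A_m\times\mathbb R^{m\times(\nu-m)}\times\mathbb A_{\nu-m}$. At $\tau=0$, it has the solution $(X_0,\theta_0,0)$, because ${\rm rank}\,\theta_0\leqslant1$ implies $\theta_0^{\rm T}M\theta_0=0$.

Its Jacobian there is invertible. Indeed, the first linearized homogeneous equation is $\Phi_0\delta X+\delta X\Phi_0^{\rm T}=0$, so $\delta X=0$. The second gives $\delta\theta=\Phi_0^{-1}a_0\gamma\,\delta Y$. The third becomes $\alpha'\delta Y+\delta Y\alpha'^{\rm T}=0$, so $\delta Y=0$. By the implicit function theorem, (9) is solvable for all small $\tau$.

*Step 3: stability.* In the closed loop, the first block of controller variables obeys the fast equation $\tau\dot\xi_1=a_0(\xi_1-KCx-\gamma\xi_2)$. The fast matrix is $a_0$, and the reduced slow matrix is $\mathscr A_0$. Both are Hurwitz, and hence so is $\mathscr A$ for all small $\tau>0$ [9, Chapter 2]. ■

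## 7 Existence of Optimal Controllers

The cost (6) is also that of a classical $\mathscr H_2$ problem with control $c\xi$ and measurement $(\omega,y)$. Under (A) and (B), the Youla parameterization for this problem has the following form [23, Chapters 12 and 14]. There are fixed stable proper real rational matrices $\Psi_1,\ldots,\Psi_4$ and a constant $\mathscr E_{\rm cl}$ such that

$$
\mathscr K=(\Psi_1+\Psi_2Q)(\Psi_3+\Psi_4Q)^{-1},\qquad \mathscr E=\mathscr E_{\rm cl}+\tfrac12\|GQ\|_2^2.\tag{10}
$$

The first formula is a bijection from $\mathscr{RH}_2$ onto the strictly proper stabilizing transfer matrices, and its inverse is also linear fractional. The fraction is right coprime. Hence the poles of $\mathscr K$ in the open right half-plane are the zeros of $\det(\Psi_3+\Psi_4Q)$ there.

If $s$ is not a pole of $\mathscr K$, define the moments $Z_l$ by

$$
\mathscr K(s-z)=\sum_{l\geqslant0}Z_lz^l.\tag{11}
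$$

In a minimal realization, $Z_l=c(sI-a)^{-l-1}\beta$. By Kronecker's theorem, an analytic matrix function is rational if the Hankel matrix $(Z_{l+l'})_{l,l'\geqslant0}$ has finite rank. For a strictly proper rational function, this rank is the McMillan degree.

**Lemma 5** *Suppose (A) and (B) hold, and $u_j\in\mathbb V_\nu$ have bounded costs. Then there exist a subsequence and a minimal controller $u_\infty\in\mathbb V_\mu$, with $\mu\leqslant\nu$, such that $\mathscr E(u_\infty)\leqslant\lim\mathscr E(u_j)$. Moreover, $\mathscr K_j\to\mathscr K_\infty$ locally uniformly in the open right half-plane away from the poles of $\mathscr K_\infty$.* □

**PROOF.** The parameters $Q_j$ in (10) have bounded norms and bounded McMillan degrees. Pass to a subsequence along which the costs converge and $Q_j\to Q_\infty$ weakly in $\mathscr H_2$. The convergence is then locally uniform in the open right half-plane. Ranks of finite Hankel sections cannot increase in the limit, so $Q_\infty\in\mathscr{RH}_2$.

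Let $\mathscr K_\infty$ correspond to $Q_\infty$ in (10). It is strictly proper and stabilizing, and $\mathscr K_j\to\mathscr K_\infty$ as stated. The cost inequality follows from weak lower semicontinuity of the norm. The same rank argument shows that $\mathscr K_\infty$ has degree $\mu\leqslant\nu$.

It remains to pass to the limit in (5), which involves both half-planes. Write $\mathscr K_j=\Pi_j/\chi_j$, where $\Pi_j$ is a matrix polynomial and $\chi_j$ is a scalar polynomial, both of degree at most $\nu$. Scale each pair so that its coefficient vector has norm one, and extract a limit $(\Pi,\chi)\neq0$. Then $\Pi=\chi\mathscr K_\infty$ on an open set, and hence identically, so $\chi\ne0$. After multiplication by $\chi_j(s)\chi_j(-s)$, relation (5) is a polynomial identity, which is preserved in the limit.

Thus $\mathscr K_\infty$ satisfies (5). By Lemma 1, any minimal realization of it is PR. ■

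**Theorem 6** *Under (A) and (B), there is a minimal controller in $\bigcup_{\nu\leqslant n}\mathbb V_\nu$ with cost $\mathscr E_{\min}$, and no controller in this union has a smaller cost.* □

**PROOF.** By Theorem 4, there is a minimizing sequence in $\mathbb U_0$. Apply Lemma 5 to it. The lower bound follows from Lemma 2. ■

## 8 The Manifold of Controllable Realizations

Let $\mathbb M_\nu$ consist of the controllable elements of $\mathbb V_\nu$, and let $\mathbb M$ be the disjoint union of $\mathbb M_0,\ldots,\mathbb M_n$. Since (7) is unavailable for singular $\Theta$, we maintain the PR condition by solving Riccati equations.

Let $u\in\mathbb L_\nu$ be controllable, but not necessarily PR, and put $\widetilde a:=a-\Theta M$. The pair $(\widetilde a,[h\ \ \Theta])$ is controllable, so the equation

$$
\widetilde a^{\rm T}Y+Y\widetilde a-Y(hh^{\rm T}+\Theta\Theta^{\rm T})Y+I=0
$$

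has a stabilizing solution $Y$, which is analytic in $u$. With $\varphi_1:=-h^{\rm T}Y$ and $\varphi_2:=-\Theta^{\rm T}Y$, the matrix $\Phi:=\widetilde a+h\varphi_1+\Theta\varphi_2$ is Hurwitz. For $X\in\mathbb A_\nu$, define

$$
u[X]:=(a-X\varphi_2^{\rm T},\ h-X\varphi_1^{\rm T}J,\ c,\ \Theta+X).
$$

Expansion of (4) gives

$$
\Delta(u[X])=\Delta(u)+\Phi X+X\Phi^{\rm T}+X\Gamma X,\qquad
\Gamma:=\varphi_2-\varphi_2^{\rm T}-\varphi_1^{\rm T}J\varphi_1-M.\tag{12}
$$

There is at most one zero $X\in\mathbb A_\nu$ of (12) with $\Phi+X\Gamma$ Hurwitz, since two such zeros satisfy

$$
(\Phi+X_1\Gamma)(X_1-X_2)+(X_1-X_2)(\Phi+X_2\Gamma)^{\rm T}=0 .
$$

If this zero exists and $u[X]\in\mathbb M_\nu$, we put $\pi(u):=u[X]$. Otherwise, $\pi(u)$ is undefined.

**Lemma 7** *The set $\mathbb M_\nu$ is an analytic semialgebraic submanifold of $\mathbb L_\nu$. The map $\pi$ is semialgebraic, is analytic near $\mathbb M_\nu$, and is the identity on $\mathbb M_\nu$. The controller block $P_{22}$ of the Gramian in (6) is positive definite on $\mathbb M_\nu$.* □

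**PROOF.** The derivative of (12) at $X=0$ is invertible on $\mathbb A_\nu$. Hence $\Delta$ is a submersion at controllable points, and the implicit function theorem gives the local assertions about $\pi$. All these objects are defined by polynomial equations and inequalities with quantifiers, so they are semialgebraic.

If $P_{22}z=0$, then $(0,z)$ lies in $\ker P$, which is an $\mathscr A^{\rm T}$-invariant subspace of $\ker\mathscr B^{\rm T}$. It follows that $\beta^{\rm T}z=0$ and $P_{22}a^{\rm T}z=0$. Controllability gives $z=0$. ■

We call $u\in\mathbb M$ *normalized* if $P_{22}=I$. The similarity $S=P_{22}^{-1/2}$ defines an analytic semialgebraic normalization $\mathscr N$. Two similar normalized controllers are related by an orthogonal matrix.

On the tangent space $\mathscr T(u):=\ker\Delta'(u)$, put $\mathscr E_u(v):=\mathscr E(\pi(u+v))$, with the value $+\infty$ where $\pi$ is undefined. Let $g(u)$ and $H(u)$ be the gradient and the Hessian of $\mathscr E_u$ at $v=0$. Thus $g$ is the gradient of the cost on $\mathbb M_\nu$.

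## 9 Changing the Order of a Controller

The *reductions* of $u\in\mathbb M_\nu$ are obtained by the Ho–Kalman method [7]. For $1\leqslant\mu<\nu$ and $s\in\{1,\ldots,n+1\}$, form from (11) the block matrices

$$
\Xi_0:=(Z_{l+l'})_{0\leqslant l,l'<n},\qquad \Xi_1:=(Z_{l+l'+1})_{0\leqslant l,l'<n}.
$$

Suppose the $\mu$th singular value of $\Xi_0$ exceeds the next one, and let $U$ consist of the first $\mu$ left singular vectors. Define

$$
\begin{gathered}
\rho:=U^{\rm T}\Xi_1(U^{\rm T}\Xi_0)^+,\qquad \widehat a:=sI-\rho^{-1},\\
\widehat\beta:=\rho^{-1}\cdot(\text{first block column of }U^{\rm T}\Xi_0),\qquad \widehat c:=\text{first block row of }U .
\end{gathered}\tag{13}
$$

Let $\widehat\Theta\in\mathbb A_\mu$ be the least squares solution of (3) for this triple, and let $\widehat h$ consist of the last $q$ columns of $\widehat\beta$. With $\widehat u:=(\widehat a,\widehat h,\widehat c,\widehat\Theta)$, the reduction is $\pi(\widehat u)$.

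A pair $(\mu,s)$ is discarded if an operation is undefined or the least squares solution is not unique. Another choice of $U$ changes the result only by an orthogonal similarity. If $A$ is Hurwitz and $\nu>0$, the controller of order zero also counts as a reduction.

Suppose that $\mathscr K$ has degree exactly $\mu$. In a suitable minimal realization, the observability matrix of $(c,(sI-a)^{-1})$, with $n$ block rows, equals $U$. Formulas (13) then return that realization.

Fix a number $\overline{\mathscr E}$. For $\varepsilon>0$, let $\mathbb K(\varepsilon)$ be the set of normalized $u\in\mathbb M$ such that

$$
\mathscr E(u)\leqslant\overline{\mathscr E},\qquad \mathscr E(u')>\mathscr E(u)+\varepsilon\quad\text{for every reduction }u'\text{ of }u .
$$

These sets grow as $\varepsilon$ decreases, and the relation $u\in\mathbb K(\varepsilon)$ is semialgebraic in $(u,\varepsilon)$. The following lemma takes the place of coercivity of the cost.

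**Lemma 8** *Under (A) and (B), every sequence in $\mathbb K(\varepsilon)$ has a subsequence which converges to a minimal controller in $\mathbb M$.* □

**PROOF.** We may assume that the controllers $u_j$ have the same order $\nu>0$. Take the subsequence and the limit $u_\infty$, of order $\mu$, from Lemma 5. If $\mu=0$, then $u_\infty$ is a reduction of each $u_j$, and the cost inequality of that lemma contradicts $u_j\in\mathbb K(\varepsilon)$.

For $\mu>0$, choose $s\in\{1,\ldots,n+1\}$ which is not a pole of $\mathscr K_\infty$. The moments at $s$ converge, and the limit of $\Xi_0$ has rank $\mu$. Along a subsequence, the matrices $U$ converge to an orthonormal basis of its range. By continuity of (13) and the injectivity in Lemma 1, the quadruples $\widehat u_j$ converge to a controller $\widehat u_\infty$ similar to $u_\infty$.

If $\mu<\nu$, then Lemma 7 shows that the $\pi(\widehat u_j)$ are reductions for large $j$. Their costs tend to $\mathscr E(u_\infty)\leqslant\lim\mathscr E(u_j)$, which is again a contradiction.

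Therefore $\mu=\nu$. For large $j$, the controller $u_j$ is then minimal and similar to $\widehat u_j$. It is thus orthogonally similar to $\mathscr N(\widehat u_j)$, which tends to $\mathscr N(\widehat u_\infty)$. Compactness of the orthogonal group completes the proof. ■

The order is increased by means of *extensions*. Let $u\in\mathbb M_\nu$ with $\nu<n$. Take $\lambda\in\{1,\ldots,2n\}$ which is an eigenvalue of neither $-a$ nor $a-\Theta M$; at least one such number exists. Let $a_\lambda$ be the Jordan block of order $n-\nu$ with eigenvalue $-\lambda$, and let $h_0$ be the $(n-\nu)\times q$ matrix of ones. The equations

$$
(a-\Theta M)\theta+\theta a_\lambda^{\rm T}+hJh_0^{\rm T}=0,\qquad
a_\lambda Y+Ya_\lambda^{\rm T}+\theta^{\rm T}M\theta+h_0Jh_0^{\rm T}=0
$$

have unique solutions, which are continuous in $u$. They express condition (4) for the extension

$$
u^\lambda:=\left(\begin{bmatrix}a&0\\0&a_\lambda\end{bmatrix},\ \begin{bmatrix}h\\h_0\end{bmatrix},\ \begin{bmatrix}c&0\end{bmatrix},\ \begin{bmatrix}\Theta&\theta\\-\theta^{\rm T}&Y\end{bmatrix}\right).
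$$

Its two blocks are controllable and have disjoint spectra. The added states are stable and do not act on the others. Hence $u^\lambda\in\mathbb M_n$ and $\mathscr E(u^\lambda)=\mathscr E(u)$.

## 10 A Descent Algorithm with Adaptive Order

The parameters of the algorithm are $f\in(0,1)$, $\sigma\in(0,\frac12)$ and $\varepsilon_1>0$. Its iterations are grouped into stages $j=1,2,\ldots$.

### *10.1 Initialization*

Any normalized $u_0\in\mathbb M$ can be used. Under (A), one is obtained from Theorem 4 by a small perturbation and normalization, because controllability is generic in $(R,b,e)$. Indeed, by (7), it is equivalent to controllability of $(2JR,\beta)$. This rank condition holds for $R={\rm diag}(1,1,2,2,\ldots)$ and $\beta$ the matrix of ones, so it fails only on a proper algebraic subset.

### *10.2 Direction and stepsize selection*

Let $u$ be normalized, and write $g=g(u)$, $H=H(u)$. If $g=0$, put $u^+:=u$. Otherwise, at stage $j$, use the direction

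$$
v:=-(|H|+\|g\|I)^{-1}g\tag{14}
$$

if it satisfies

$$
-\langle g,v\rangle\geqslant\|g\|\|v\|/j,\tag{15}
$$

and use $v:=-g$ if it does not. Let $t$ be the largest of $1,f,f^2,\ldots$ which passes the Armijo test

$$
\mathscr E(u)-\mathscr E_u(tv)\geqslant-\sigma t\langle g,v\rangle.\tag{16}
$$

The result of the *descent step* is $u^+:=\mathscr N(\pi(u+tv))$. A step with $v=-g$ is called a *gradient step*.

**Lemma 9** *Every descent step with $g\neq0$ satisfies*

$$
\|tv\|\leqslant\frac{j\,(\mathscr E(u)-\mathscr E(u^+))}{\sigma\|g\|}.\tag{17}
$$

*For each compact set of normalized controllers in $\mathbb M$, there is $\kappa>0$ such that, for all $u$ in this set and all $j$,*

$$
\mathscr E(u)-\mathscr E(u^+)\geqslant\kappa\|g\|^2/j^2.\tag{18}
$$

*For gradient steps, both bounds hold with $j=1$.* □

**PROOF.** Both directions satisfy (15), and $-g$ does so with $j=1$. Together with (16), this gives (17).

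On the compact set, there is $\delta>0$ such that $\mathscr E_u(z)\leqslant\mathscr E(u)+\langle g,z\rangle+\|z\|^2/\delta$ for $\|z\|\leqslant\delta$. Hence (16) holds whenever $\|tv\|\leqslant\delta\min(1,(1-\sigma)\|g\|/j)$. The accepted step therefore satisfies

$$
\|tv\|\geqslant\min\big(\|v\|,\ f\delta,\ f\delta(1-\sigma)\|g\|/j\big).
$$

Since $g$ and $H$ are bounded, the right-hand side is at least a positive constant times $\|g\|/j$. Now (18) follows from (17). ■

### *10.3 Jumps and stages*

At stage $j$, each controller state is assigned a price through the merit function

$$
\mathscr F_j(u):=\mathscr E(u)+2\varepsilon_j\nu(u),\qquad \varepsilon_j:=\varepsilon_1/j,
$$

where $\nu(u)$ is the order of $u$. Iteration $k$ proceeds as follows.

1. Form a finite list of *trial controllers*. It contains all reductions of $u_k$. If $\nu(u_k)<n$, it also contains the result of a gradient step from each normalized extension of $u_k$. Arbitrary further elements of $\mathbb M$ may be included.
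2. If some trial $u'$ satisfies $\mathscr F_j(u')\leqslant\mathscr F_j(u_k)-\varepsilon_j$, put $u_{k+1}:=\mathscr N(u')$ for one such trial. This is a *jump*.
3. Otherwise, put $u_{k+1}:=u_k^+$. If, in addition, $\|g(u_k)\|\leqslant2^{-j}$, end the stage and increase $j$ by one.

In the *randomized version*, each iteration draws an independent triple $(R,b,e)$ from a fixed distribution with everywhere positive density. The controller (7) is included in the list if it belongs to $\mathbb M_n$.

The price decreases polynomially in $j$, while the gradient tolerance decreases exponentially. This difference prevents both endless changes of order and escape to the boundary of $\mathbb M$.

## 11 Convergence of the Descent Algorithm

We call $u_*\in\mathbb M_\nu$ a *Morse–Bott minimum* if $H(u_*)\succcurlyeq0$ and $u_*$ lies on a smooth submanifold of stationary points whose tangent space at $u_*$ is $\ker H(u_*)$.

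Besides the Tarski–Seidenberg theorem, we use three standard facts.

- **(F1)** A positive semialgebraic function of $\varepsilon>0$ is at least $\varepsilon^N$ for some $N$ and all small $\varepsilon$ [4, Section 2.6].
- **(F2)** A smooth semialgebraic function on a smooth semialgebraic manifold has finitely many critical values [4, Section 9.6].
- **(F3)** Near a stationary point $\bar u$, the analytic function $\mathscr E$ satisfies the Łojasiewicz inequality $\|g(u)\|\geqslant\kappa|\mathscr E(u)-\mathscr E(\bar u)|^{\alpha}$ for some $\kappa>0$ and $\alpha\in(0,1)$; see [1].

**Theorem 10** *Suppose (A) and (B) hold. For every normalized $u_0\in\mathbb M$ and every choice of the optional trials, the algorithm of Section 10 has the following properties.*

*(a) There are finitely many jumps, and $u_k$ converges to a minimal stabilizing PR controller $u_*\in\mathbb M_\nu$, with $\nu\leqslant n$ and $g(u_*)=0$. If $\nu<n$, every extension of $u_*$ is a stationary point of the cost on $\mathbb M_n$.*

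*(b) With $r_k:=\mathscr E(u_k)-\mathscr E(u_*)$, there is $\gamma>1$ such that*

$$
r_k=O(k^{-\gamma}),\qquad \|u_k-u_*\|=O(k^{-(\gamma-1)/2}).
$$

*(c) If $u_*$ is a Morse–Bott minimum, then*

$$
r_{k+1}=O(r_k^2),\qquad \|u_k-u_*\|=O(\sqrt{r_k}).
$$

*(d) In the randomized version, $\mathscr E(u_*)=\mathscr E_{\min}$ almost surely.*

*If only gradient steps are used, the same assertions hold with the first relation in (c) replaced by geometric decay of $r_k$.* □

**PROOF.** *Step 1: every stage ends.* The current merit is nonnegative and never increases, including at changes of stage. Put $\overline{\mathscr E}:=\mathscr F_1(u_0)$. If no jump is made at $u_k$ during stage $j$, then rejection of the reductions implies that

$$
u_k\in\mathbb K(\varepsilon_j).\tag{19}
$$

Each stage has finitely many jumps. If stage $j$ were infinite, it would contain infinitely many descent steps with $\|g\|>2^{-j}$. By Lemma 8 and (18), each would decrease the merit by a fixed amount, which is impossible.

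Let $k_j$ be the last iteration of stage $j$, and put $\bar u_j:=u_{k_j}$. Then $\bar u_j\in\mathbb K(\varepsilon_j)$ and $\|g(\bar u_j)\|\leqslant2^{-j}$.

*Step 2: the cost at the end of a stage.* Let $\Upsilon$ be the set of critical values of $\mathscr E$ on $\mathbb M$. It is finite by (F2) and nonempty by Theorem 6. For a positive integer $N$, consider the semialgebraic function

$$
\delta_N(\varepsilon):=\inf\Big(\{1\}\cup\big\{\|g(u)\|:\ u\in\mathbb K(\varepsilon),\ \ {\rm dist}(\mathscr E(u),\Upsilon)>\varepsilon^N\|g(u)\|\big\}\Big).
$$

This function is positive. Otherwise, Lemma 8 would give a sequence which satisfies the strict inequality and converges to a stationary point, contrary to (F3).

By (F1), $\delta_N(\varepsilon_j)>2^{-j}$ for large $j$. Hence ${\rm dist}(\mathscr E(\bar u_j),\Upsilon)\leqslant\varepsilon_j^N\|g(\bar u_j)\|$. Since the merit converges and $\varepsilon_j\to0$, the costs $\mathscr E(\bar u_j)$ have a limit $\mathscr E_*$, which must belong to $\Upsilon$. Consequently, for each $N$ and all sufficiently large $j$,

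$$
|\mathscr E(\bar u_j)-\mathscr E_*|\leqslant\varepsilon_j^N\|g(\bar u_j)\|\leqslant2^{-j}.\tag{20}
$$

*Step 3: the jumps cease.* Let $l_j$ be the number of jumps in stage $j+1$. Then

$$
\mathscr F_{j+1}(\bar u_{j+1})\leqslant\mathscr F_{j+1}(\bar u_j)-l_j\varepsilon_{j+1}.
$$

By (20), $|\mathscr E(\bar u_j)-\mathscr E(\bar u_{j+1})|<\varepsilon_{j+1}$ for large $j$. Since $l_j$ and the orders are integers, it follows that

$$
l_j\leqslant2\big(\nu(\bar u_j)-\nu(\bar u_{j+1})\big).
$$

The sum of the right-hand sides telescopes, so there are finitely many jumps.

From now on, we consider iterations after the last jump. The order $\nu$ is constant, and $r_k:=\mathscr E(u_k)-\mathscr E_*$ decreases to zero. If $g(u_k)=0$ at such an iteration, the sequence is constant thereafter, and its value is minimal by (19) and Lemma 8. In Steps 4 and 6, we may therefore assume that $g(u_k)\neq0$, and hence that $r_k>0$.

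*Step 4: the iterates converge in $\mathbb M_\nu$.* For $k_j\leqslant k<k_{j+1}$, we have $u_k\in\mathbb K(\varepsilon_{j+1})$ and $\|g(u_k)\|\geqslant\frac12\|g(\bar u_j)\|$. The latter is clear for $k=k_j$, and follows from $\|g(u_k)\|>2^{-j-1}$ for the other indices. By (17) and (20), the tangent steps $t_kv_k$ satisfy

$$
\sum_{k_j\leqslant k<k_{j+1}}\|t_kv_k\|\leqslant\frac{2(j+1)\,r_{k_j}}{\sigma\|g(\bar u_j)\|}=O(j^{-N})\qquad\text{for every }N.\tag{21}
$$

Let $\delta(\varepsilon)$ be half the supremum of those $\delta\in(0,1]$ for which every $u\in\mathbb K(\varepsilon)\cap\mathbb M_\nu$ has these two properties:

- every point of $\mathbb L_\nu$ within distance $\delta$ of $u$ is stabilizing and minimal;
- for $v\in\mathscr T(u)$ with $\|v\|\leqslant\delta$, the point $\pi(u+v)$ is defined and $\|\mathscr N(\pi(u+v))-u\|\leqslant\|v\|/\delta$.

This function is semialgebraic, and it is positive by Lemmas 7 and 8. By (F1), $\delta(\varepsilon_j)\geqslant j^{-N_0}$ for some $N_0$ and all large $j$. Combining this with (21), we obtain

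$$
\sum_{k\geqslant k_j}\|u_{k+1}-u_k\|=O(j^{-N})\qquad\text{for every }N .
$$

Thus $u_k$ has a limit $u_*\in\mathbb L_\nu$, and $\|u_*-\bar u_j\|\leqslant\delta(\varepsilon_j)$ for large $j$. The limit is therefore stabilizing and minimal. By continuity, $\Delta(u_*)=0$, $g(u_*)=0$ and $\mathscr E(u_*)=\mathscr E_*$.

*Step 5: the rejected trials.* Every trial $u'$ offered at stage $j$ after the last jump satisfies

$$
\mathscr E(u')>\mathscr E_*-(2n+1)\varepsilon_j.\tag{22}
$$

Suppose that $\nu<n$ and some extension $u_*^\lambda$ is not stationary. For large $k$, the extensions $u_k^\lambda$ exist and converge to $u_*^\lambda$. By (18) with $j=1$, the gradient steps from $\mathscr N(u_k^\lambda)$ decrease the cost by at least a fixed positive amount. Since $\mathscr E(u_k^\lambda)\to\mathscr E_*$, this contradicts (22). Assertion (a) follows.

For each positive integer $l$, the controllable elements of $\mathbb U_0$ with cost below $\mathscr E_{\min}+1/l$ form a nonempty open set. Almost surely, the random trials visit each of these sets infinitely often. Then (22) gives $\mathscr E_*\leqslant\mathscr E_{\min}$, and Theorem 6 gives equality. This proves (d).

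*Step 6: the rates.* By (20), the stage number at a late iteration $k$ satisfies $j\leqslant1+\log_2(1/r_k)$. Apply (F3) at $u_*$, and increase its exponent to absorb this logarithm. This gives $\alpha\in(\frac12,1)$ such that $\|g(u_k)\|/j\geqslant r_k^\alpha$ for large $k$. Lemma 9 then yields

$$
r_k-r_{k+1}\geqslant\kappa r_k^{2\alpha},\qquad \|u_{k+1}-u_k\|=O\big((r_k-r_{k+1})r_k^{-\alpha}\big).
$$

The first inequality implies $r_{k+1}^{1-2\alpha}-r_k^{1-2\alpha}\geqslant(2\alpha-1)\kappa$. Summation of the second gives $\|u_k-u_*\|=O(r_k^{1-\alpha})$. This proves (b) with $\gamma:=1/(2\alpha-1)$.

Now let $u_*$ be a Morse–Bott minimum. Appendix B shows that, for large $k$, the direction (14) is accepted with $t=1$, and that $r_{k+1}=O(r_k^2)$ and $\|v_k\|=O(\sqrt{r_k})$. Summing the steps proves (c).

The appendix also shows that $\|g(u_k)\|^2$ lies between two positive multiples of $r_k$. For gradient steps, geometric decay therefore follows from (18) with $j=1$, and again $\|v_k\|=O(\sqrt{r_k})$. ■

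If $u_*$ is fully quantum and has order $n$, all late iterates are similar to elements of $\mathbb U_0$. In every case, Lemma 2 converts $u_k$ into an element of $\mathbb U_0$ with any prescribed accuracy in the cost. The rates for the cost are thus also achieved within the original class of controllers.

The hypothesis of (c) is weaker than the condition [16, Eq. (93)]. Near a controllable point of $\mathbb U_0$, choose an analytic matrix $S(\Theta)$ with $SJS^{\rm T}=\Theta$ and $S(J)=I$. It identifies $\mathbb M_n$ locally with $\mathbb U_0\times\mathbb A_n$, and the cost does not depend on the second factor. A local minimum satisfying [16, Eq. (93)] is therefore a Morse–Bott minimum, the required submanifold being the product of its symplectic orbit with that factor.

The difference matters when $m_2>p_2$. Let $b_2$ consist of the last $m_2-p_2$ columns of $b$. The rotations $b_2\mapsto b_2{\rm e}^{tJ}$ preserve both (3) and the cost. At a minimal controller with $b_2\ne0$, they change $\mathscr K$ to first order, so they are not tangent to the symplectic orbit. Hence [16, Eq. (93)] fails at every such local minimum, whereas the Morse–Bott condition allows for this symmetry.

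## 12 An Example with an Unattained Infimum

The following feedback-free instance shows that the descent cannot be confined to $\mathbb U_0$.

**Example 11** *Let $n=m_2=p_1=p_2=2$, $m_1=4$, $\Theta_1=J$, and*

$$
A=\begin{bmatrix}0&-2\\1&-1\end{bmatrix},\quad
B=\begin{bmatrix}-1&0&0&0\\0&-1&0&1\end{bmatrix},\quad
C=G=I_2,\quad F=-I_2,\quad E=0 .
$$

*The plant is PR and the problem is regular. The infimum $\mathscr E_{\min}=\frac32$ is not attained in $\mathbb U_0$. For a nonempty open set of initial points, the gradient descent of [16] has no limit point in $\mathbb U_0$.* □

**PROOF.** The relations $AJ+JA^{\rm T}=-J$, $BJB^{\rm T}=J$ and $BJD^{\rm T}=-J$ give (2). The matrix $A$ is Hurwitz, and $A-BD^{\rm T}C=A+I$ has no imaginary eigenvalues. Hence (A) and (B) hold.

The classical problem behind (10) is to estimate $x$. Its Riccati equation is

$$
A\Sigma+\Sigma A^{\rm T}+BB^{\rm T}-LL^{\rm T}=0,\qquad L:=\Sigma C^{\rm T}+BD^{\rm T}.
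$$

The stabilizing solution is $\Sigma={\rm diag}(2,1)$, with $L={\rm diag}(1,0)$. Thus $\mathscr E_{\rm cl}=\frac12{\rm Tr}\,\Sigma=\frac32$. By (10), this value is attained only by the Kalman filter

$$
\mathscr K(s)=\begin{bmatrix}0&(sI-A+L)^{-1}L\end{bmatrix},
$$

which has degree two.

Since $LJL^{\rm T}=0$, the quadruple $(A-L,L,I,0)$ belongs to $\mathbb V_2$ and realizes this filter. Lemma 2 gives $\mathscr E_{\min}=\frac32$. An optimal element of $\mathbb U_0$ would be a minimal realization of the same transfer matrix, and hence would have $b=0$. By (7), it would then have $c=0$, a contradiction.

By (F2), the cost has finitely many critical values on $\mathbb U_0$, and all of them exceed $\frac32$. For small $\delta>0$, the set $\{u\in\mathbb U_0:\mathscr E(u)<\frac32+\delta\}$ is therefore nonempty, open and free of stationary points. The descent of [16] does not increase the cost, and its limit points in $\mathbb U_0$ are stationary [16, Theorem 6]. Started in this set, it has no such limit point. ■

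## 13 Conclusion

For the standard feedthrough matrices, coherent quantum stabilization at the order of the plant requires only stabilizability and detectability. For regular CQLQG problems, the optimum is attained once singular CCR matrices and lower orders are admitted. In this class, the modified descent converges without any hypothesis on its iterates, and its randomized version converges to a global minimum almost surely. The quadratic rate still requires a Morse–Bott limit. We have not proved that this condition is generic, and the analysis, which assumes exact arithmetic, does not bound the time of the last jump.

## A Solving the antisymmetric Riccati equation in Lemma 3

The assertion is invariant under the transformation

$$
(M,N,a_0,X_0)\mapsto(S^{-\rm T}MS^{-1},\ SNS^{\rm T},\ Sa_0S^{-1},\ SX_0S^{\rm T}).
$$

We may therefore assume that $T:=NM={\rm diag}(T_1,T_2)$, with $T_1$ nilpotent and $T_2$ invertible. These blocks have disjoint spectra. The identities $T^{\rm T}M=MT$ and $TN=NT^{\rm T}$ then force $M$ and $N$ to be block diagonal, and we solve (8) in each block.

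In the nilpotent block, take $a_0=-I$ and $X_0=\phi(T_1)N_1$, where $\phi(z):=(\sqrt{1+z}-1)/z$ is understood as a power series. Each matrix $T_1^lN_1$ is antisymmetric, and hence so is $X_0$. Equation (8) follows from $2\phi+z\phi^2=1$. The only eigenvalue of $a_0-X_0M_1$ is $-1$, which is also that of $-(I+T_1)$.

In the invertible block, we can arrange that $M_2=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. Since $M_2T_2$ is antisymmetric, $T_2$ is skew-Hamiltonian. Every real skew-Hamiltonian matrix is similar, through a real symplectic matrix, to one of the form $-{\rm diag}(W,W^{\rm T})$ [6]. In such coordinates, $N_2=\begin{bmatrix}0&W\\-W^{\rm T}&0\end{bmatrix}$. For $t>0$, put

$$
a_0=-\begin{bmatrix}I&0\\0&tI\end{bmatrix},\qquad X_0=\begin{bmatrix}0&Z\\-Z^{\rm T}&0\end{bmatrix}.
$$

Equation (8) reduces to $Z=W+(Z^2-Z)/t$. By the implicit function theorem, it has a solution $Z=W+O(1/t)$ for large $t$. Also,

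$$
a_0-X_0M_2={\rm diag}(Z-I,\ Z^{\rm T}-tI).
$$

As $t\to+\infty$, each eigenvalue of the full matrix $\Phi_0$ thus either approaches an eigenvalue of $-(I+NM)$ or has real part tending to $-\infty$. Since $I+NM$ is nonresonant, so is $\Phi_0$ for large $t$. ■

## B The descent step near a Morse–Bott minimum

Let $\mathscr S$ be the submanifold of stationary points through $u_*$. The cost equals $\mathscr E_*$ on $\mathscr S$ near $u_*$. For $u$ close to $u_*$, the maps $v\mapsto\pi(u+v)$ are charts of $\mathbb M_\nu$ on balls of a fixed radius, with uniformly bounded derivatives. All estimates below are uniform in such $u$.

Let $\mathscr S_u\subset\mathscr T(u)$ be the preimage of $\mathscr S$. Let $z$ be its point nearest to the origin, and put $\vartheta:=\|z\|$. We assume that $\vartheta>0$, since otherwise $g(u)=0$.

Denote by $H_z$ the Hessian of $\mathscr E_u$ at $z$. Its kernel contains the tangent space of $\mathscr S_u$, whose dimension is $\dim\ker H(u_*)$. By continuity, the kernel equals this tangent space, and the other eigenvalues of $H_z$ are bounded below by a positive constant. Moreover, $z\perp\ker H_z$.

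With $r:=\mathscr E(u)-\mathscr E_*$, Taylor expansion at $z$ gives

$$
r=\tfrac12\langle H_zz,z\rangle+O(\vartheta^3),\qquad g=-H_zz+O(\vartheta^2),\qquad H=H_z+O(\vartheta).
$$

Hence $r$, $\|g\|^2$ and $\vartheta^2$ are comparable.

The negative eigenvalues of $H$ are $O(\vartheta)$. Therefore, $\Lambda:=|H|+\|g\|I$ satisfies $\Lambda=H_z+O(\vartheta)$ and $\Lambda^{-1}=O(1/\vartheta)$. For the direction $v=-\Lambda^{-1}g$ in (14), we have

$$
\Lambda(v-z)=-g-\Lambda z=O(\vartheta^2).
$$

It follows first that $v-z=O(\vartheta)$, and then that $H_z(v-z)=O(\vartheta^2)$.

Thus $v-z$ has a component $O(\vartheta)$ tangent to $\mathscr S_u$ and a component $O(\vartheta^2)$ normal to it, so ${\rm dist}(v,\mathscr S_u)=O(\vartheta^2)$. Since the gradient vanishes on $\mathscr S_u$, we conclude that

$$
\mathscr E_u(v)-\mathscr E_*=O(r^2),\qquad \|v\|=O(\sqrt r),\qquad -\langle g,v\rangle=2r+O(r^{3/2}).
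$$

The last two relations bound $-\langle g,v\rangle/(\|g\|\|v\|)$ away from zero, so (15) holds for all large $j$. As $\sigma<\frac12$, the first and third relations show that (16) holds with $t=1$ for small $r$. ■
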